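# On the Memory Needed to Forecast Multivariate Time Series of Low Hankel Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-step forecasting of $N$ bounded time series whose stacked Hankel matrix has rank at most $r$, the model behind multivariate singular spectrum analysis (mSSA). The forecaster observes the series in standard Gaussian noise, keeps $M$ bits between time steps, and is scored on the $T$ steps that follow a history of length $T$. For fixed $r\ge2$ and $M\ge CNr\log^5(NT)$, we prove that the minimax mean squared error of one-pass forecasters is, up to logarithmic factors,
$$\frac1{\sqrt{MT}}+\frac1T .$$
For growing $r$ it is $r/\sqrt{MT}$ up to logarithms, provided also $M\le T/r^2$. With at most $Nr/4$ bits, the error is bounded below by a constant. In particular, the rate $1/\sqrt{\min(N,T)T}$, known for mSSA under spectral assumptions, is the optimal rate over the whole fixed-rank model when memory per series is polylogarithmic.

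The upper bound is attained in polynomial time with no condition on singular values or frequency separation. The lower bound covers arbitrary nonlinear recurrent forecasters, and it extends to $p$ chronological passes with $pM$ in place of $M$. It rests on a new divergence inequality for streaming algorithms, proved by optimal transport.

## 1 Introduction

Forecasts for large panels of time series are often produced in real time, by a system that holds a short summary of the past. Agarwal, Alomar and Shah [1] analyzed mSSA under a spatio-temporal factor model and obtained errors of order $1/\sqrt{NT}$. They also proposed an online variant, and found mSSA competitive with recurrent networks such as LSTM and DeepAR. We ask how well any online or recurrent method can do in their model.

**Setup.** At time $t$ we observe $X(t)=f(t)+\eta(t)\in\mathbb R^N$. The latent series $f_1,\dots,f_N$ are bounded, and their stacked Hankel matrix is close to a matrix of rank $r$. The noise is independent across series and time.

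**Goal.** We wish to predict $f(t)$ from the past, for $T<t\le2T$, while carrying only $M$ bits from one time step to the next.

### 1.1 Multivariate Singular Spectrum Analysis and Memory

mSSA arranges windows of all the series as columns of one matrix, truncates its singular value decomposition, and fits a linear predictor. The revised paper [2] obtains the out-of-sample rate $1/\sqrt{\min(N,T)T}$ under spectral conditions.

**Why study memory?** This rate is not a statistical limit. A single sum of boundedly many harmonics can be predicted at rate $1/T$, up to logarithms, from its stored history [15, 18]. We show that the slower rate becomes a true limit when the forecaster's state is proportional to the number of series.

### 1.2 Our Contributions

We write $\tilde O,\tilde\Omega,\tilde\Theta$ for bounds that hide powers of $\log(NT)$.

**A lower bound for all recurrent forecasters.** Under standard Gaussian noise and for $2\le r\le T$, every forecaster with $M$ bits and $p$ chronological passes has worst-case error at least a constant times
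$$\min\Big\{\frac r{\sqrt{pMT}}+\frac rT,\ \frac1{\log(NT)}\Big\}$$
(Theorem 4.1). Computation is unrestricted. The hard instances have weak components, so the bound concerns the model without the balanced-spectrum assumption of [1].

**A one-pass algorithm.** Given $M\ge CNr\log^5(NT)$ bits, our algorithm has error $\tilde O(r/\sqrt{MT}+r^2/T+r^3\epsilon^2)$ under sub-Gaussian noise (Theorem 4.2). Here $\epsilon$ is the entrywise distance to rank $r$, and $r,\epsilon$ are known. For $\epsilon=0$ and one pass, the two bounds match up to logarithms in $N$, $T$ and $M$. They also match in $r$ when $M\le T/r^2$.

**A divergence inequality.** Theorem 4.3 bounds how well a multi-pass algorithm can distinguish noise from a rank-one signal with Gaussian loadings and a bounded isotropic time factor. It has explicit constants and no logarithmic loss.

Table 1: Forecasting guarantees for fixed rank and $\epsilon=0$, up to logarithms.

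| Method | Memory | Spectral conditions | Guarantee |
|---|---|---|---|
| Online mSSA [1] | not restricted | yes | regret $N^{-1/2}T^{-0.04}$ |
| mSSA [2] | not restricted | yes | $(\min(N,T)T)^{-1/2}$ |
| Theorem 4.2 | $M\ge CNr\log^5(NT)$ | no | $(\min(M,T)T)^{-1/2}$ |
| Any one-pass method | $M$ | no | at least $(\min(M,T)T)^{-1/2}$ |

### 1.3 Literature Review

**SSA and adaptive filtering.** See [13] for classical SSA and [1, 2] for finite-sample analyses of mSSA. Adaptive convolution estimators attain nearly parametric rates for a single series with an unknown recurrence [15, 18], using the stored history. Lemma C.1 uses the reproducing filter of Ostrovskii [18].

**Compact online predictors.** Ran-Milo, Assos and Hazan [19] predict noiseless linear dynamical systems with few learned parameters. We count all retained bits, and the tradeoff we find is caused by noise. Notch cascades are a standard signal processing tool [17]. Our frequency search uses the sketches of [3] and precision sampling [4].

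**Memory lower bounds in statistics.** For one series and one sinusoid, blockwise Fourier transforms turn frequency detection into a sparse Gaussian mean problem. The bounds of Shamir [20] and Braverman et al. [7] then give essentially the threshold that we find, so we claim no novelty for that detection case. Related methods treat correlations [10], tensor PCA [11] and other planted structures [8, 12].

The reduction to shared-blackboard communication loses a power of $N$ in our problem. Roughly, a party holding a long stretch of all the series finds the frequency alone, while parties holding short stretches can publish a single series cheaply. Our proof instead uses the memory constraint at every time step. Its use of strong data processing is related to [14], and its variational step to [16].

**Semi-coherent searches.** Fourth-root sensitivity laws are familiar for particular periodic-source searches in astronomy [6]. Our critical amplitude $(MT)^{-1/4}$ has the same form.

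## 2 Spatio-Temporal Model and Bounded-Memory Forecasters

Throughout, $N\ge1$, $T\ge2$, and $c,C$ denote positive absolute constants.

### 2.1 Spatio-Temporal Model

**Property 2.1.** The series satisfy $f_n:[3T]\to[-1,1]$. The matrix with columns
$$(f_n(s+1),\dots,f_n(s+T))^\top,\qquad n\in[N],\ 0\le s\le2T,$$
is within $\epsilon$, entrywise, of a matrix of rank at most $r$. We denote this class by $\mathcal F(r,\epsilon)$.

**Property 2.2.** The $\eta_n(t)$ are independent, and $\mathbb Ee^{s\eta_n(t)}\le e^{s^2/2}$ for all real $s$.

**Interpretation.** Consider the model of [1] with $R$ time factors, each of approximate Hankel rank $G$. By [1, Proposition 2.6], it satisfies Property 2.1 after rescaling, with $r=RG$. Polynomial trends, damped oscillations and arbitrarily close frequencies are allowed. Boundedness is required beyond the last forecast time $2T$, which excludes an explosion at the end of the test period. The noise variance may change with time.

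### 2.2 Bounded-Memory Forecasters

**Definition 2.1.** An *$(M,p)$-forecaster* has a state in $\{0,1\}^M$. It reads $X(1),\dots,X(T)$ in order $p$ times, and continues the last pass through $X(T+1),X(T+2),\dots$. At each step the new state is an arbitrary measurable function of the old state and the current observation. For $t>T$, the forecast $\hat f(t)$ is a function of the state just before $X(t)$ is read. These functions may be randomized and may depend on the time and the pass.

**Interpretation.** For a recurrent network with weights fixed in advance, only the hidden state counts toward $M$. If the network is trained on the data in chronological epochs, its weights and buffers count too. Training with random access to the history is not covered.

## 3 Algorithm

The algorithm runs one frequency search shared by all series. Each series is then predicted by a filter tuned to the frequencies found so far.

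**Some necessary notation.** Fix large absolute integers $C_1$, then $C_2$, then $C_0$. Put
$$\lambda=\lceil C_0\log(NT)\rceil,\qquad k=48r\lambda,\qquad \epsilon_1=5r\lambda^{3/2}\epsilon+1/T,$$
$$m=\Big\lfloor\frac M{C_2\lambda^2}\Big\rfloor,\qquad \ell=\Big\lfloor\min\Big\{\sqrt{mT},\frac T{C_2r\lambda^7}\Big\}\Big\rfloor .$$
If $\ell<192k\lambda^3$ or $\epsilon_1>1$, always forecast zero. Otherwise put
$$\Delta=\lceil\ell/m\rceil,\qquad W=C_1\lambda^2\ell,\qquad \theta=\sqrt{\lambda/\ell}+3\epsilon_1 .$$

A *bin* is an element $b\in\mathbb Z_\ell$, with frequency $\omega_b=2\pi b/\ell$. The component of a sequence $x$ in bin $b$ is
$$x^b(t)=\sum_{|s|<\ell}\psi(s)e^{\mathrm i\omega_bs}x(t-s),\qquad \psi(s)=\ell^{-1}e^{-\lambda s^2/\ell^2}.$$
For a set $B$ of bins and $\delta=16/\ell$, define the notch filter
$$H_B(z)=\prod_{b\in B}\left(\frac{1-e^{\mathrm i\omega_b}z}{1-(1-\delta)e^{\mathrm i\omega_b}z}\right)^{\lambda}=\sum_{i\ge0}h_iz^i,\qquad h_0=1. \tag{1}$$
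Let $B^+$ be the set of bins within cyclic distance $\lambda$ of $B$.

### 3.1 Frequency Search

1. **(Choose times)** Let $t_0=\lfloor3T/4\rfloor$. Divide $(t_0,2T-\ell]$ into consecutive groups of $\Delta$ times, dropping any remainder. Independently choose one uniform time in each group.
2. **(Probe)** For each chosen $t$, run the sketch of Lemma C.4 on the vector $(X_n^b(t))_{n,b}$ while the observations in $(t-\ell,t+\ell)$ arrive. It reports large coordinates.
3. **(Record)** Add the bins of reported coordinates to a list $B$, unless $B$ already has $k\lambda$ elements.

### 3.2 Forecasting

For $j\ge1$ let $s_j=T+(j-2)W$, and let $B_j$ be the list at time $s_j$.

1. **(Filter)** Apply $H_{B_j^+}$ to each series during $(s_j,s_j+2W]$, starting from rest. Implement it as a cascade of first-order sections.
2. **(Output)** For $t\in(s_j+W,s_j+2W]$, let $\hat f_n(t)$ be the real part of $-\sum_{i=1}^{t-s_j-1}h_iX_n(t-i)$, clipped to $[-1,1]$.

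The sum in the last step is the cascade's output when its next input is zero. It is therefore a function of the stored state.

## 4 Theoretical Results

### 4.1 Error Metric

We use the out-of-sample error
$$\operatorname{Err}(\hat f,f)=\frac1{NT}\sum_{t=T+1}^{2T}\mathbb E\|\hat f(t)-f(t)\|^2 .$$
Let $\mathcal R(M)$ be its minimax value over $\mathcal F(r,0)$, for $(M,1)$-forecasters under standard Gaussian noise.

### 4.2 Forecasting with Bounded Memory: Finite Sample Analysis

**Theorem 4.1 (Lower bound).** Let $2\le r\le T$, and let the noise be standard Gaussian. Every $(M,p)$-forecaster satisfies
$$\sup_{f\in\mathcal F(r,0)}\operatorname{Err}(\hat f,f)\ge c\min\Big\{\frac r{\sqrt{pMT}}+\frac rT,\ \frac1{\log(NT)}\Big\}.$$
If $M\le Nr/4$, the supremum is at least $1/4$ for every $p$.

**Theorem 4.2 (Upper bound).** Let Properties 2.1 and 2.2 hold with known $r\ge1$ and $\epsilon$, and let $M\ge CNr\log^5(NT)$. The algorithm of Section 3 is an $(M,1)$-forecaster, runs in polynomial time, and satisfies
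$$\operatorname{Err}(\hat f,f)\le C\log^{11}(NT)\Big(\frac r{\sqrt{MT}}+\frac{r^2}T+r^3\epsilon^2\Big).$$

**Corollary 4.1.** Let $2\le r\le T$ and $M\ge CNr\log^5(NT)$.

1. If $M\le T/r^2$, then $\mathcal R(M)=\tilde\Theta(r/\sqrt{MT})$.
2. If $r$ is fixed, then $\mathcal R(M)=\tilde\Theta\big(1/\sqrt{\min(M,T)T}\big)$.
3. If $r$ is fixed and $M=\tilde O(N)$, then $\mathcal R(M)=\tilde\Theta\big(1/\sqrt{\min(N,T)T}\big)$.

The corollary follows from the two theorems. Since $r\le\min(M,T)$, the minimum in Theorem 4.1 costs at most one logarithm.

**Interpretation.** Once the memory can hold a filter for each series, the fixed-rank rate depends on $N$ only through the total memory, up to logarithms. The gain of $\sqrt N$ in part 3 comes from pooling the memory of $N$ series in one search. Reaching the rate $1/T$ requires $pM=\tilde\Omega(T)$, whatever the architecture.

**Remark 4.1 (Missing data).** Suppose entries are observed independently with known probability $\rho$. Fill the gaps with zeros and halve the data. The result satisfies both properties with signal $\rho f/2$. Thus Theorem 4.2 holds with an extra factor $4/\rho^2$.

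### 4.3 A Divergence Inequality for Streaming Algorithms

**Theorem 4.3.** Consider a deterministic algorithm with $M$ bits of state that makes $p$ ordered passes over $X(1),\dots,X(\tau)\in\mathbb R^N$. Let $w\in\mathbb R^\tau$ be a finitely supported random vector with $\mathbb Eww^\top=I$ and $|w_t|\le\sqrt2$. Let $u\sim\mathcal N(0,I_N)$ be independent of $w$, and let $0<a^2\le1/4$.

Let $P_0$ be the law of the final state when the $X(t)$ are independent $\mathcal N(0,I_N)$. Let $P_{u,w}$ be its law when they are independent $\mathcal N(aw_tu,I_N)$. Then
$$\mathbb E_{u,w}\operatorname{KL}(P_0\,\|\,P_{u,w})\le pMa^2+\tau(12pM+N)a^4 .$$

**Technical innovations.** For the full data, the average divergence is $\tau Na^2/2$. Bounded memory cancels this term. To exhibit the cancellation, we work entirely under pure noise and build an artificial loading vector from the noise itself. Each observation then appears to carry the signal. The discrepancy lies in weak correlations between the present and the past, of which the algorithm retains little. Optimal transport makes the construction compatible with several passes.

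## 5 Conclusion

For fixed Hankel rank and memory above $CNr\log^5(NT)$ bits, the optimal one-pass forecasting error is $\tilde\Theta(1/\sqrt{\min(M,T)T})$. The mSSA rate is the point of this curve at polylogarithmic memory per series.

Three questions remain open. Our bounds differ by up to a factor $r$, besides logarithms, when $M>T/r^2$. We have not described the transition between $Nr/4$ and $CNr\log^5(NT)$ bits. We also do not know the optimal dependence on the number of passes.

## Overview of Appendix

Appendix A proves Theorem 4.3, and Appendix B deduces Theorem 4.1 from it. Appendix C proves Theorem 4.2 independently.

## A Proofs: Divergence Inequality

### A.1 Classic Results

Information is measured in nats, and $\gamma$ denotes a standard Gaussian measure.

**(F1) Transport inequality [21].** If $\operatorname{KL}(\nu\|\gamma)<\infty$, there is a map $\Psi$ such that, for $\xi\sim\gamma$, we have $\Psi(\xi)\sim\nu$ and $\mathbb E\|\Psi(\xi)-\xi\|^2\le2\operatorname{KL}(\nu\|\gamma)$.

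**(F2) Gaussian strong data processing.** Suppose the coordinate pairs of $(A,\xi)$ are independent Gaussian pairs with correlation $\varrho$, and $V-A-\xi$ is a Markov chain. Then $I(\xi;V)\le\varrho^2I(A;V)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup [5, Chapter 5], applied to the law of $A$ given $V$.

**(F3) Geometric Brascamp–Lieb inequality [9, 16].** If orthogonal projections $P_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i=I$, then
$$\sum_ic_i\operatorname{KL}(P_i\nu\,\|\,P_i\gamma)\le\operatorname{KL}(\nu\|\gamma),$$
where $P_i\nu$ denotes the image measure.

**(F4) Gibbs inequality.** For any $\nu$ with finite divergence and any $\nu$-integrable $g$, we have $\log\mathbb E_\gamma e^g\ge\mathbb E_\nu g-\operatorname{KL}(\nu\|\gamma)$.

### A.2 Proof of Theorem 4.3

Put $S=pM$. Throughout the proof, $X$ is pure noise.

**Step 1: Conditioning on checkpoints.** Let $V_t$ be the $p$-tuple of states reached after reading $X(t)$ in the $p$ passes. It takes at most $2^S$ values and obeys a recursion
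$$V_t=\Phi_t(V_{t-1},X(t)).$$
The tuple $V_0$ of starting states is determined by $V_\tau$, because each pass starts where the previous one ended.

Divide $[\tau]$ into blocks of length $L=\lfloor1/(4a^2)\rfloor\ge1/(8a^2)$, the last possibly shorter. Let $\Pi$ list the values of $V_t$ at the right ends of the blocks. Its entropy satisfies
$$H(\Pi)\le S(1+8\tau a^2). \tag{2}$$
The final state is a function of $\Pi$, so it suffices to bound the divergence between the laws of $\Pi$.

We have $\Pi=\pi$ exactly when the recursion, started from the $V_0$ dictated by $\pi$, takes the prescribed values at the block ends. This follows by induction on the pass number. Consequently $V_t$ is a function of $(\Pi,X(1),\dots,X(t))$. Moreover, the law of the future observations given these variables depends only on $(\Pi,V_t)$.

**Step 2: Gaussian innovations.** Let $\Psi_{t,\pi,v}$ be the map from (F1) for the law of $X(t)$ given $\Pi=\pi$ and $V_{t-1}=v$. Draw $\Pi$, and independently draw i.i.d. standard Gaussian vectors $\xi_1,\dots,\xi_\tau$. Define recursively
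$$X(t)=\Psi_{t,\Pi,V_{t-1}}(\xi_t).$$
By Step 1, this reproduces the joint law of $(\Pi,X)$. By (F1) and the chain rule,
$$\sum_t\mathbb E\|X(t)-\xi_t\|^2\le2I(X;\Pi)\le2H(\Pi).$$
Both $X(t)$ and $\xi_t$ are marginally standard Gaussian, so
$$\sum_t\mathbb E\langle\xi_t,X(t)\rangle\ge\tau N-H(\Pi). \tag{3}$$
This construction does not involve $w$.

**Step 3: An artificial loading.** Fix $w$. For $y\in\mathbb R^N$ define
$$F_t(\pi,v,y)=\log\mathbb E\Big[\exp\Big(a\sum_{s>t}w_s\langle y,X(s)\rangle\Big)\,\Big|\,\Pi=\pi,V_t=v\Big].$$
There are finitely many conditioning events of positive probability. Hence $|F_t|$ grows at most quadratically in $y$, and all expectations below are finite. We have $F_\tau=0$. The log likelihood ratio of $\Pi$, for signal $(u,w)$ against noise, equals
$$F_0(\Pi,V_0,u)-\tfrac12a^2\|w\|^2\|u\|^2. \tag{4}$$

For a block $J$, take a fresh standard Gaussian vector $\zeta$ and put
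$$U=a\sum_{s\in J}w_s\xi_s+\Big(1-a^2\sum_{s\in J}w_s^2\Big)^{1/2}\zeta .$$
This is well defined because $a^2\sum_{s\in J}w_s^2\le1/2$. The vector $U$ is standard Gaussian and independent of $\Pi$.

By the Markov property in Step 1, with $\Psi=\Psi_{t,\pi,v}$,
$$F_{t-1}(\pi,v,y)=\log\mathbb E_{\xi\sim\gamma}\exp\big\{aw_t\langle y,\Psi(\xi)\rangle+F_t(\pi,\Phi_t(v,\Psi(\xi)),y)\big\}.$$
For $t\in J$, apply (F4) with the conditional law of $\xi_t$ given $(\Pi,V_{t-1},U)$, and average. This gives
$$\mathbb EF_{t-1}(\Pi,V_{t-1},U)-\mathbb EF_t(\Pi,V_t,U)\ge aw_t\mathbb E\langle U,X(t)\rangle-I(\xi_t;U,V_{t-1}\mid\Pi). \tag{5}$$
Since $\mathbb Ew_sw_t=\mathbf 1\{s=t\}$, the first term on the right averages over $w$ to
$$a^2\,\mathbb E\langle\xi_t,X(t)\rangle. \tag{6}$$

**Step 4: The information term.** Condition on $\Pi=\pi$. Let $J'=\{s\in J:s<t\}$, and set
$$A=a\sum_{s\in J'}w_s\xi_s,\qquad\alpha=a^2\|w_{J'}\|^2,\qquad\beta=a^2w_t^2 .$$
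Then $\alpha+\beta\le1/2$, and
$$I(\xi_t;U)=-\tfrac N2\log(1-\beta)\le\tfrac N2(\beta+\beta^2).$$
Since $\mathbb Ew_t^4\le2$, this averages to at most $Na^2/2+Na^4$.

The state $V=V_{t-1}$ is a function of $\xi_{J'}$, so it is independent of $(\xi_t,U)$ given $A$. If $\alpha=0$, it follows that $I(\xi_t;V\mid U)=0$. Otherwise, given $U$, the coordinate pairs of $(A,\xi_t)$ are independent Gaussian pairs with squared correlation
$$\varrho^2=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\le2\alpha\beta\le4a^4\|w_{J'}\|^2 .$$
Also $I(A;V\mid U)\le I(A,U;V)=I(A;V)$. By (F2),
$$I(\xi_t;V\mid U)\le4a^4\|w_{J'}\|^2I(A;V).$$

Now apply (F3) to the law of $\xi_{J'}$ given $V$. Use the subspaces $w_{J'}\otimes\mathbb R^N$ with weights $\mathbb P(w)\|w_{J'}\|^2$. The weighted projections sum to $\mathbb E[w_{J'}w_{J'}^\top]\otimes I=I$. Averaging over $V$ gives
$$\mathbb E_w\big[\|w_{J'}\|^2I(A;V)\big]\le I(\xi_{J'};V)\le S .$$
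Altogether,
$$\mathbb E_wI(\xi_t;U,V_{t-1}\mid\Pi)\le\tfrac12Na^2+(N+4S)a^4. \tag{7}$$

**Step 5: Telescoping.** At a block boundary, $V_t$ is a function of $\Pi$. Thus $\mathbb EF_t(\Pi,V_t,U)$ is the same for every standard Gaussian $U$ independent of $\Pi$. The left sides of (5) therefore telescope across all blocks. By (3), (6) and (7),
$$\mathbb EF_0(\Pi,V_0,u)\ge\tfrac12\tau Na^2-a^2H(\Pi)-\tau(N+4S)a^4 .$$
The subtracted term in (4) has mean $\tau Na^2/2$. The average divergence is minus the mean of (4), so it is at most $a^2H(\Pi)+\tau(N+4S)a^4$. Inserting (2) proves the theorem. ∎

## B Proofs: Forecasting Lower Bound

Each bound below is a bound on the average error under a prior. We may therefore fix the forecaster's randomness. Let $Z_t$ be its state after reading $X(t)$ in the last pass.

### B.1 Helper Lemma

**Lemma B.1.** Under the assumptions of Theorem 4.1, the worst-case error is at least $r/(12T)$. If $M\le Nr/4$, it is at least $1/4$.

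*Proof.* For a uniform sign $\sigma$ and any observation $Y$, Pinsker's inequality gives $\mathbb E(\mathbb E[\sigma\mid Y])^2\le2I(\sigma;Y)$. Every estimate of $\sigma$ thus has squared error at least $1-2I(\sigma;Y)$.

Let every $f_n$ be $r$-periodic, with the $Nr$ values independent and uniform on $\{-b,b\}$, where $b\le1$. Then $f\in\mathcal F(r,0)$.

Take $b^2=r/(6T)$. Each value is observed at most $3T/r$ times, so the data carry at most $3Tb^2/(2r)=1/4$ nats about it. The error is at least $b^2/2$.

Now take $b=1$ and $T\le t\le2T-r$. The forecast at time $t+s$ is a function of $Z_t$, of $f(t+1),\dots,f(t+s-1)$, and of independent noise. Independence of the signs and the chain rule give
$$\sum_{s=1}^r\sum_{n=1}^NI\big(f_n(t+s);Z_t,f(t+1),\dots,f(t+s-1)\big)\le I(f;Z_t)\le M .$$
If $M\le Nr/4$, the average error on these $r$ steps is at least $1/2$. Disjoint such windows cover at least half of $(T,2T]$. ∎

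### B.2 Proof of Theorem 4.1

Put $S=pM$. By Lemma B.1, we may assume $M>Nr/4$ and $S\le T$.

**Step 1: The prior.** Let $K=\lfloor r/2\rfloor$ and
$$a^2=c_0\min\Big\{\frac1{\sqrt{ST}},\frac1{r\log(NT)}\Big\},$$
with $c_0$ a small absolute constant. Let $f=\sum_{j=1}^Kf^{(j)}$, where
$$f^{(j)}(t)=aw^{(j)}_tu_j,\qquad w_t^{(j)}=\sqrt2\cos(\nu_jt+\phi_j).$$
All parameters are independent. We take $u_j\sim\mathcal N(0,I_N)$, $\nu_j$ uniform on the $2T$ multiples of $\pi/T$ modulo $2\pi$, and $\phi_j$ uniform on $\{0,\pi/2\}$. Then $\mathbb Ew_s^{(j)}w_t^{(j)}=\mathbf 1\{s=t\}$ for $s,t\in[2T]$.

The stacked Hankel rank is at most $2K$. Let $\mathcal B$ be the event that $|f_n(t)|\le1$ on $[N]\times[3T]$. On this event $f\in\mathcal F(r,0)$. A Gaussian tail bound gives
$$\mathbb P(\mathcal B^c)\le6NTe^{-1/(4Ka^2)}\le1/200 .$$

**Step 2: Each component is missed.** Fix a window $J=\{\tau+1,\dots,\tau+2K-1\}\subset(T,2T]$. Use the weighted inner product
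$$\langle x,y\rangle_J=\sum_{t\in J}\kappa_t\langle x(t),y(t)\rangle,\qquad\kappa_t=1-\frac{|t-\tau-K|}K .$$
The weights sum to $K$.

Let $P$ be the joint law of all parameters and the forecasts on $J$. Let $Q_j$ be this law when $f^{(j)}$ is omitted from the data.

Condition on the other components and absorb them into the transition functions. Theorem 4.3 then applies to $Z_\tau$, with the earlier passes ignoring times after $T$. Given the parameters, the observations on $J$ are independent of $Z_\tau$. They add at most $KNa^2$ to the average divergence. Since $N\le KN\le2S$,
$$\operatorname{KL}(Q_j\|P)\le Sa^2+2T(12S+N)a^4+KNa^2\le3c_0+28c_0^2 .$$
For small $c_0$, the total variation distance is at most $1/200$.

The variable $Y=\|f^{(j)}\|_J^2$ has mean $a^2NK$ and second moment at most $6(a^2NK)^2$. By the Paley–Zygmund inequality, $Y\ge a^2NK/2$ with probability at least $1/24$. Write
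$$\langle f-\hat f,f^{(j)}\rangle_J=Y+\langle f-f^{(j)}-\hat f,f^{(j)}\rangle_J .$$
Under $Q_j$, replacing $u_j$ by $-u_j$ preserves the law, fixes $Y$, and negates the last term. The left side is therefore at least $a^2NK/2$ with $Q_j$-probability at least $1/48$.

Pass to $P$ and intersect with $\mathcal B$. The remaining probability is at least $1/48-1/100>1/100$. With $D=\mathbf 1_{\mathcal B}(f-\hat f)$, we obtain
$$\mathbb E|\langle D,f^{(j)}\rangle_J|\ge a^2NK/200. \tag{8}$$

**Step 3: The errors add.** Let $\mathsf F(\nu)=\sum_{|s|<K}(1-|s|/K)e^{\mathrm i\nu s}$ be the Fejér kernel. It is nonnegative and has mean one on our frequency grid. For $i\ne j$,
$$\Big|\sum_{t\in J}\kappa_tw_t^{(i)}w_t^{(j)}\Big|\le\mathsf F(\nu_i-\nu_j)+\mathsf F(\nu_i+\nu_j).$$
Thus $\mathbb E|\langle f^{(i)},f^{(j)}\rangle_J|\le2a^2\sqrt N$. Including the diagonal terms,
$$\sum_{i,j}\mathbb E|\langle f^{(i)},f^{(j)}\rangle_J|\le3a^2NK^2 .$$
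Pairing $D$ with a signed sum of the components gives the Halász–Montgomery inequality
$$\sum_j|\langle D,f^{(j)}\rangle_J|\le\|D\|_J\Big(\sum_{i,j}|\langle f^{(i)},f^{(j)}\rangle_J|\Big)^{1/2}.$$
Take expectations, and use Cauchy–Schwarz and (8). This yields $\mathbb E\|D\|_J^2\ge ca^2NK^2$.

There are at least $T/(4K)$ disjoint windows. Hence the prior average of $\mathbf 1_{\mathcal B}\operatorname{Err}(\hat f,f)$ is at least $cKa^2$. Since $K\ge r/3$, this and Lemma B.1 prove the theorem. ∎

## C Proofs: Forecasting Upper Bound

If the algorithm always forecasts zero, its error is at most one and the claimed bound holds. We therefore assume $\ell\ge192k\lambda^3$ and $\epsilon_1\le1$.

Call a quantity *negligible* if it is at most $(NT)^Ce^{-c\lambda}$, with $c,C$ independent of $C_0$. Taking $C_0$ large makes such quantities smaller than any fixed power of $1/(NT)$. Distances between frequencies are taken modulo $2\pi$.

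### C.1 Helper Lemmas

**Lemma C.1 (A common sparse spectrum).** There are a set $\Omega$ of at most $k$ frequencies and sequences $g_n(t)=\sum_{\omega\in\Omega}c_{n\omega}e^{\mathrm i\omega t}$, with $|c_{n\omega}|\le1$, such that
$$|f_n(t)-g_n(t)|\le\epsilon_1\qquad\text{for all }n\text{ and }T/2<t\le5T/2 .$$

*Proof.* Let $d=\lfloor T/(2\lambda)\rfloor\ge T/(4\lambda)$. Each length-$d$ window of a series is the top or bottom of a column in Property 2.1. All such windows are therefore within $\epsilon$, entrywise, of one subspace of dimension at most $2r$. Let $P$ be its orthogonal projection. Following [18], put
$$\varphi(s)=d^{-1}\sum_{i-j=s}P_{ij}.$$
Its Fourier transform $\hat\varphi$ is a Rayleigh quotient of $P$, so $0\le\hat\varphi\le1$. The mean of $\hat\varphi$ is $\varphi(0)\le2r/d$.

A window $x$ satisfies $|(x-Px)_i|\le\epsilon(1+\sqrt{dP_{ii}})$. Averaging over the $d$ windows containing $t$ gives
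$$|f_n(t)-(\varphi*f_n)(t)|\le\epsilon(1+\sqrt{2r}),\qquad d\le t\le3T-d+1 .$$
For $j\ge1$, Parseval's identity gives $\|\varphi^{*j}\|_2^2\le2r/d$. The support has at most $2jd$ points, so $\|\varphi^{*j}\|_1\le2\sqrt{jr}$. Consequently
$$f_n-\varphi^{*\lambda}*f_n=\sum_{j=0}^{\lambda-1}\varphi^{*j}*(f_n-\varphi*f_n)$$
is bounded by $5r\lambda^{3/2}\epsilon$ on $(T/2,5T/2]$.

Expand $f_n$ in the discrete Fourier basis of length $3T$. Its coefficients have modulus at most one, and the filter multiplies them by $\hat\varphi^\lambda$. The sum of $\hat\varphi$ over this grid is $3T\varphi(0)\le24r\lambda$. Retain the at most $k$ frequencies where $\hat\varphi>1/2$. The others contribute at most $3T2^{-\lambda}\le1/T$. ∎

**Lemma C.2 (Notch filters).** Let $\ell$ be any integer with $64\lambda\max(|B|,1)\le\ell\le T$. The filter (1) satisfies:

1. $|H_B|^2\le2$ on the unit circle, and $\sum_{i\ge1}|h_i|^2\le64\lambda|B|/\ell\le1$.
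2. $|H_B(e^{-\mathrm i\omega})|\le2e^{-\lambda}$ if $\omega$ is within $\pi/\ell$ of some $\omega_b$ with $b\in B$.
3. $\sum_{i>C_1\lambda^2\ell}|h_i|$ is negligible.

*Proof.* For $|\zeta|=1$,
$$|1-(1-\delta)\zeta|^2=\delta^2+(1-\delta)|1-\zeta|^2 .$$
Each first-order factor thus has modulus at most $\min\{(1-\delta)^{-1/2},|1-\zeta|/\delta\}$. It follows that $|H_B|^2\le1+64\lambda|B|/\ell$. Parseval's identity and $h_0=1$ give part 1. Part 2 follows from $\pi/16<1/e$.

For $|\zeta|=1+\delta/2$, a factor has modulus at most $1+C\delta/(\delta+|\arg\zeta|)$. The bins are distinct grid points, so $|H_B|\le e^{C\lambda\log\ell}$ on this circle. Cauchy's estimate gives $|h_i|\le e^{C\lambda^2-4i/\ell}$, which proves part 3. ∎

The next lemma shows that a delay in finding a frequency costs little.

**Lemma C.3 (Slow growth).** Let $y(t)=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega t}$, with $|\Omega|\le k$ and $|c_\omega|\le2$. Let $D$ be a positive integer with $64C_1k\lambda^3D\le T/8$. For every integer $t$, up to a negligible term,
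$$\sum_{t<s\le t+D}|y(s)|^2\le2\sum_{t-T/8<s\le t}|y(s)|^2 .$$

*Proof.* Apply Lemma C.2 with $\ell'=64k\lambda$ and the bins nearest to the frequencies $D\omega$, $\omega\in\Omega$. Put $W'=C_1\lambda^2\ell'$. By parts 2 and 3,
$$y(s)+\sum_{i=1}^{W'}h_iy(s-iD)$$
is negligible. By part 1 and Cauchy–Schwarz, $|y(s)|^2\le2\sum_{i=1}^{W'}|y(s-iD)|^2$ up to a negligible term. As $s$ ranges over $(t,t+D]$, the times $s-iD$ are distinct and lie in $(t-T/8,t]$. ∎

**Lemma C.4 (Probe).** Let $x\in\mathbb C^{N\ell}$ be fixed, with $\|x\|^2\le16N\lambda$. There is a randomized linear sketch with $O(\lambda)$ counters and $O(\lambda^2)$ seed bits that reports a set of coordinates, with these properties:

1. Except with negligible probability, every reported $i$ has $|x_i|\ge\theta$.
2. If $|x_i|\ge4\theta$ for all $i\in A$, some element of $A$ is reported with probability at least $c\sum_{i\in A}|x_i|^2/(N\lambda^2)$.

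*Proof.* Let $Q\in[e^\lambda,2e^\lambda)$ be a power of two. Take pairwise independent $U_i$, uniform on $\{1/Q,\dots,1\}$, and set $y_i=x_i/\sqrt{U_i}$.

Keep $C\lambda$ counters $z=\sum_i\sigma_iy_i$, each with its own four-wise independent signs. The variable $\sigma_iz$ has mean $y_i$ and variance at most $\|y\|^2$. The variable $|z|^2$ has mean $\|y\|^2$ and variance at most $2\|y\|^4$. As in [3], medians of means therefore give estimates satisfying
$$\max_i|\hat y_i-y_i|\le\|y\|/16,\qquad\|y\|/2\le\hat Y\le2\|y\|,$$
except with negligible probability. Report $i$ if
$$|\hat y_i|\ge\max\{\hat Y/4,\ 2\theta/\sqrt{U_i}\}.$$

Suppose the estimates are accurate. A reported coordinate has $|\hat y_i|\ge\|y\|/8$, hence $|y_i|\ge|\hat y_i|/2$. This proves part 1. Conversely, $i\in A$ is reported whenever $|y_i|^2>\sum_{j\ne i}|y_j|^2$, and these events are disjoint.

We have $\mathbb E[1/U_j]\le2\lambda$. Given $U_i$, Markov's inequality shows that $\sum_{j\ne i}|y_j|^2<64N\lambda^2$ with probability at least $1/2$. Also, $U_i\le|x_i|^2/(64N\lambda^2)$ with probability at least $|x_i|^2/(128N\lambda^2)$. Sum over $i\in A$. The negligible failure probability is absorbed because $\theta^2\ge1/T$. ∎

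### C.2 Proof of Theorem 4.2

We work in exact arithmetic until Step 5.

**Step 1: Relevant bins.** Orthogonality of the characters of $\mathbb Z_\ell$ gives
$$\sum_bx^b(t)=x(t),\qquad\sum_b|x^b(t)|^2\le4\max_{|s|<\ell}|x(t-s)|^2. \tag{9}$$
The map $x\mapsto x^b$ multiplies $e^{\mathrm i\omega t}$ by a factor of modulus at most $\sum_{|s|<\ell}\psi(s)\le2$. By Poisson summation for the Gaussian, this factor is negligible when $|\omega-\omega_b|>\lambda/\ell$.

Take $g$ and $\Omega$ from Lemma C.1. Let $B^*$ be the set of bins whose frequencies are within $\lambda/\ell$ of $\Omega$. Then $|B^*|\le k\lambda$, and $g_n^b$ is negligible for $b\notin B^*$.

Let $\mathcal G$ be the event that $|\eta_n(t)|\le\sqrt\lambda$ and $|\eta_n^b(t)|\le\sqrt{\lambda/\ell}$ for all indices used. Its complement has negligible probability. On $\mathcal G$, (9) gives the norm bound required in Lemma C.4. At every possible probe time we also have
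$$|X_n^b(t)-g_n^b(t)|\le\theta-\epsilon_1. \tag{10}$$
Thus, except with negligible probability, only bins of $B^*$ are reported, and the cap on the list never rejects a new bin. Since forecasts are clipped, the exceptional events contribute negligibly to the error.

**Step 2: Energy before discovery.** For $b\in B^*$ put
$$e_b(t)=\frac1N\sum_n|g_n^b(t)|^2 .$$
Let $\tau_b$ be the last time in the first group whose probe reports $b$. If there is no such group, use the final group.

Condition on data in $\mathcal G$. The probes are then independent. By (10), $|g_n^b(t)|\ge5\theta$ implies $|X_n^b(t)|\ge\frac45|g_n^b(t)|\ge4\theta$. Lemma C.4 shows that the probe of a group $G$ reports $b$ with probability
$$q_G\ge\frac c{\lambda^2\Delta}\sum_{t\in G}\big(e_b(t)-25\theta^2\big).$$
The expected sum of the $q_G$, up to and including the first success, equals the probability of a success. It is therefore at most one. Hence
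$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t_0<t\le\tau_b}e_b(t)\Big]\le C(\lambda^2\Delta+\theta^2T). \tag{11}$$

**Step 3: Error in one epoch.** Taking real parts and clipping cannot increase the error. Before these operations, the error at $t\in(s_j+W,s_j+2W]$ is
$$\sum_{i=0}^{t-s_j-1}h_if_n(t-i)+\sum_{i=1}^{t-s_j-1}h_i\eta_n(t-i). \tag{12}$$
The noise in the second sum is independent of $B_j$, and $|B_j^+|\le3k\lambda^2$ always holds. By Lemma C.2, that sum has second moment at most $Ck\lambda^3/\ell$.

For the first sum, use (9) to write, up to a negligible term,
$$f_n=(f_n-g_n)+\sum_{b\in B_j}g_n^b+g_n^\circ,\qquad g_n^\circ=\sum_{b\in B^*\setminus B_j}g_n^b .$$
The middle term has negligible output, by parts 2 and 3 of Lemma C.2. The filter has $\ell_2$ operator norm at most $\sqrt2$. Up to a negligible term, the first sum in (12) therefore has energy over the epoch at most
$$CW\epsilon_1^2+C\sum_{t\in\mathbb Z}\chi_j(t)|g_n^\circ(t)|^2,\qquad\chi_j(t)=e^{-(t-s_j)^2/W^2}.$$

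By Poisson summation, $\sum_t\chi_j(t)g_n^b(t)\overline{g_n^{b'}(t)}$ is negligible when $|\omega_b-\omega_{b'}|>3\lambda/\ell$. Each bin has $O(\lambda)$ closer neighbors. Apply Cauchy–Schwarz to these pairs and average over $n$. The energy is then at most
$$CW\epsilon_1^2+C\lambda\sum_{b\in B^*\setminus B_j}\sum_t\chi_j(t)e_b(t), \tag{13}$$
up to a negligible term.

**Step 4: Summing over epochs.** Fix $b\in B^*$. If $b\notin B_j$, then
$$T-W\le s_j\le\tau_b+2\ell .$$
Indeed, a reported bin enters the list by time $\tau_b+\ell$, and an unreported bin has $\tau_b\ge2T-2\ell$.

Put $D=\lceil3\sqrt\lambda W\rceil$. Since $\ell\le T/(C_2r\lambda^7)$, this $D$ satisfies the hypothesis of Lemma C.3. If $\tau_b<T-D$, then $b$ contributes to no epoch. Otherwise $\tau_b\ge7T/8$. Using $\sum_j\chi_j\le C$, and then Lemma C.3 for each $g_n^b$, we get
$$\sum_{j:\,b\notin B_j}\sum_t\chi_j(t)e_b(t)\le C\sum_{T-D<t\le\tau_b+D}e_b(t)\le3C\sum_{t_0<t\le\tau_b}e_b(t),$$
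up to negligible terms.

Combine this with (11), (13), the noise bound and $|B^*|\le k\lambda$:
$$\operatorname{Err}(\hat f,f)\le C\Big(\frac{k\lambda^3}\ell+\epsilon_1^2+k\lambda^2\Big(\frac{\lambda^2\Delta}T+\theta^2\Big)\Big).$$
Substitute the parameters, using $\Delta\le1+\sqrt{T/m}$. This gives
$$\operatorname{Err}(\hat f,f)\le C\Big(\frac{r\lambda^6}{\sqrt{MT}}+\frac{r^2\lambda^{11}}T+r^3\lambda^6\epsilon^2\Big).$$

**Step 5: Memory, precision and time.** A probe's counters are linear in the observations. Their coefficients can be recomputed from the stored seeds, so the probe stores no observations. At most $2\ell/\Delta+3\le2m+3$ probes are active at once. Each series has at most two active filters, each with at most $3k\lambda^3$ first-order sections.

Clip the inputs at $\pm(1+\sqrt\lambda)$, which changes nothing on $\mathcal G$. Every subcascade has $\ell_2$ gain at most $\sqrt2$, and the gain from a section's input to its internal state is at most $\ell$. Stored filter values and the amplification of rounding errors are thus polynomially bounded. The probe coefficients are at most $e^{O(\lambda)}$.

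Hence $O(\lambda)$ bits per number make all rounding errors negligible. They are absorbed by the margin $\epsilon_1\ge1/T$ in (10) and the slack in the reporting rule.

The total memory, including the list of bins, is $O(m\lambda^2+Nr\lambda^5)$. This is at most $M$ when $C_2$ and the constant in the theorem are large. Each step takes time polynomial in $N$ and $T$. ∎
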